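# A Short Proof of Asymptotic Optimality for the Max k-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Streeter and Smith that an explore-then-commit strategy is asymptotically optimal for the max $k$-armed bandit problem with generalized extreme value payoffs. The original proof treats negative, zero, and positive shape parameters separately, and assumes that nonzero shape parameters are bounded away from zero. We measure estimation error as a fraction of the expected gain from pulling an arm $n$ times instead of once. On this scale, one elementary inequality controls the error for every shape parameter. The argument keeps the original exploration budget and rate of convergence, and needs no separation from zero.

**Keywords:** multi-armed bandit problem, extreme value theory, PAC bounds

## 1 Introduction

A player in the max $k$-armed bandit problem makes $n$ pulls among $k$ arms with unknown payoff distributions, and keeps only the largest payoff. The benchmark is $m_n^*$, the largest expected result obtainable by spending all $n$ pulls on one arm.

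Streeter and Smith [11] showed that this benchmark can be matched asymptotically when every arm has a generalized extreme value (GEV) distribution. Write $m_j$ for the expected maximum of $j$ draws from an arm. Their strategy estimates $m_1$, $m_2$, and $m_4$ for each arm, extrapolates to $m_n$, and commits to the arm that looks best. Most of their proof concerns the stability of the extrapolation. It uses coefficients that blow up as the shape parameter $\xi$ approaches zero, which leads to three error analyses, a test to choose among them, and two analyses of the strategy.

The singularity belongs to the coefficients and not to the quantity being estimated. The gain $m_n-m_1$ is a positive multiple of $\int_1^n u^{\xi-1}\,du$. An error of $\eta$ in $\xi$ changes the integrand, and hence the integral, by a factor of at most $n^\eta$, whatever the sign of $\xi$. Our proof rests on this observation.

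### 1.1 Summary of Results

Under the parameter bounds of [11], recalled in §3, we prove the following.

- From $O\left(\ln(\frac1\delta)\frac{\ln(n)^2}{\epsilon^2}\right)$ draws, $m_n$ can be estimated to within $\epsilon(m_n-m_1)$ with probability at least $1-\delta$ (Theorem 2).

- Any estimator this accurate yields the main theorem of [11], with the rate obtained there (Theorem 1). Let $\Delta=\ln(nk)\ln(n)^2\sqrt[3]{k/n}$. The expected maximum payoff is at least $m_n^*-O(\Delta)$ if no shape parameter is positive, and at least $m_n^*(1-O(\Delta))$ otherwise.

The proofs in [11] use a *gap assumption*: each shape parameter is either zero or at least a known $\xi^*>0$ in absolute value. Its authors remark that the assumption can be dropped at the price of a more complicated argument. Neither of our theorems uses it.

The theorem of [11] is stated as a limit, although only the lower bound on the payoff is proved there. We include the upper bound, and identify one degenerate case that the limit statement must exclude.

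### 1.2 Related Work

The problem is due to Cicirello and Smith [7]. The closest work is [11], from which we take the strategy, the estimator, and the division of the loss into a selection cost and an exploration cost.

Later papers analyze other algorithms under other hypotheses. Carpentier and Valko [6] and Achab et al. [1] treat second-order Pareto arms. Bhatt, Li, and Samorodnitsky [5] and Baudry, Russac, and Kaufmann [3] compare arms through order statistics and need no parametric model. Their guarantees assume unbounded payoffs and a dominant arm, and take effect at horizons that depend on the instance. They do not give a bound that is uniform over the GEV instances considered here.

Our tools are standard. The representation in §2, and the use of integrals to treat all shape parameters together, are familiar from the asymptotic theory of high quantile estimation; see de Haan and Ferreira [9, §4.3] and Ferreira and de Haan [8]. The formula for $\xi$ in terms of $m_1,m_2,m_4$ also appears in [8, Remark 2.2], and Ben-Hamou, Naveau, and Thomas [4] give finite-sample bounds for its median-of-means version. Lemma 1 is the usual median-of-means argument [2], also used in [11]. Our contribution is the choice of $m_n-m_1$ as the unit of error, and the single analysis that results.

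### 1.3 Notation

For a distribution $G$, let $M_n$ be the maximum of $n$ independent draws from $G$, and let $m_n=\mathbb E[M_n]$. A superscript $i$ refers to the $i^{th}$ arm, and a bar marks an estimate. Throughout, the horizon $n$ is at least 2.

Constants hidden in $O$, $\Omega$, and $\Theta$ depend only on the parameter bounds of §3, on the constant $C$ in (4.1), and on $\xi^*$ where the gap assumption is explicitly invoked.

## 2 Extreme Value Theory

For real $\xi$ and $x>0$, define

$$h_\xi(x)=\int_1^x u^{\xi-1}\,du .$$

This equals $(x^\xi-1)/\xi$ for $\xi\ne0$, and $\ln x$ for $\xi=0$. Hence

$$x^\xi=1+\xi h_\xi(x)\qquad\text{and}\qquad h_\xi(xy)=h_\xi(x)+x^\xi h_\xi(y). \tag{2.1}$$

The integral shows that $h_\xi(x)$ is increasing in $x$. It is also nondecreasing in $\xi$: for $x>1$ the integrand increases with $\xi$, while for $x<1$ the integrand decreases and the limits are reversed.

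**Proposition 1.** *For $x>1$ and all real $\xi$ and $\bar\xi$,*

$$\left|\ln h_{\bar\xi}(x)-\ln h_\xi(x)\right|\le|\bar\xi-\xi|\ln x .$$

*Proof.* On $[1,x]$, the ratio $u^{\bar\xi-\xi}$ of the two positive integrands lies between $x^{-|\bar\xi-\xi|}$ and $x^{|\bar\xi-\xi|}$. So does the ratio of the integrals. □

Let $X$ be a random variable with $\mathbb P[X\le x]=e^{-1/x}$ for $x>0$. Then $1/X$ is a standard exponential variable, so $\mathbb E[X^s]=\Gamma(1-s)<\infty$ for $s<1$.

**Definition (GEV distribution).** *For $\sigma>0$, $GEV_{(\mu,\sigma,\xi)}$ is the distribution of $q(X)$, where $q(x)=\mu+\sigma h_\xi(x)$.*

Inverting $q$ gives the usual distribution function $\exp\left(-(1+\xi\frac{z-\mu}{\sigma})^{-1/\xi}\right)$ on the range of $q$, read as $\exp(-e^{-(z-\mu)/\sigma})$ when $\xi=0$.

**Proposition 2.** *If $G=GEV_{(\mu,\sigma,\xi)}$ and $\xi<1$, then*

$$m_n=m_1+c\,h_\xi(n),\qquad\text{where } c=\sigma\Gamma(1-\xi).$$

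*Proof.* The maximum of $n$ independent copies of $X$ has distribution function $e^{-n/x}$, as does $nX$. Since $q$ is increasing, $M_n$ is distributed as $q(nX)$, which equals $q(X)+\sigma X^\xi h_\xi(n)$ by (2.1). Take expectations. □

## 3 The Max k-Armed Bandit Problem

**Definition (instance).** *An instance $I=(n,\mathcal G)$ consists of a horizon $n$ and arms $\mathcal G=\{G_1,\dots,G_k\}$. Each pull of arm $i$ returns a fresh draw from $G_i$.*

**Definition (strategy).** *A strategy $S$ chooses each pull using the payoffs seen so far. If the payoffs are $p_1,\dots,p_n$, its value is*

$$S_n(I)=\mathbb E\left[\max_{0\le j\le n}p_j\right],$$

*where $p_0$ is a fixed baseline.*

The baseline in [11] is $p_0=0$. We allow any $p_0\in[-\infty,\infty)$.

As in [11], we assume that $G_i=GEV_{(\mu_i,\sigma_i,\xi_i)}$, with known bounds

$$|\mu_i|\le\mu_u,\qquad 0<\sigma_\ell\le\sigma_i\le\sigma_u,\qquad \xi_\ell\le\xi_i\le\xi_u<\tfrac12 .$$

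**Proposition 3.** *Every arm satisfies $\mathbb E[M_1^2]=O(1)$, $c=\Theta(1)$, and $h_\xi(2)=\Theta(1)$. Consequently $|m_1|=O(1)$ and $m_n-m_1=\Theta(h_\xi(n))=\Omega(1)$.*

*Proof.* Widening the bounds, we may assume $\xi_\ell<0<\xi_u$. The variable $h_\xi(X)$ lies between $(X^{\xi_\ell}-1)/\xi_\ell$ and $(X^{\xi_u}-1)/\xi_u$. Both are square integrable because $2\xi_u<1$, which gives the first bound. The quantities $c$ and $h_\xi(2)$ are positive continuous functions on a compact set of parameters. The bound on $m_n-m_1$ follows from Proposition 2. □

## 4 An Asymptotically Optimal Algorithm

The following is the strategy of [11], with a weaker requirement on its estimates.

> **Strategy $\mathcal S^1(\epsilon,\delta)$:**
>
> 1. *(Exploration)* Pull each arm $t=O\left(\ln(\frac1\delta)\frac{\ln(n)^2}{\epsilon^2}\right)$ times. For each arm, compute an estimate $\bar m_n$ that with probability at least $1-\delta$ satisfies
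> $$|\bar m_n-m_n|\le C\epsilon\,(m_n-m_1), \tag{4.1}$$
> where $C$ is a constant.
>
> 2. *(Exploitation)* Spend the other $n-tk$ pulls on an arm $\hat\imath$ whose estimate is largest.

In place of (4.1), Streeter and Smith require

$$|\bar m_n-m_n|<\epsilon\ \text{ if }\xi\le0,\qquad \frac1{1+\epsilon}<\frac{\bar m_n-\alpha_1}{m_n-\alpha_1}<1+\epsilon\ \text{ if }\xi>0, \tag{4.2}$$

where $\alpha_1=\mu-\sigma/\xi=m_1-c/\xi$. Under their gap assumption this implies (4.1), because $m_n-m_1=\Omega(1)$ and, for $\xi\ge\xi^*$,

$$m_n-\alpha_1=(m_n-m_1)+c/\xi=O(m_n-m_1).$$

Thus Theorem 1 covers their strategy, however its estimates are computed.

**Theorem 1.** *Let $I=(n,\mathcal G)$ be an instance as in §3, and let*

- $m_n^*=\max_i m_n^i$ *and* $\xi_{max}=\max_i\xi_i$,
- $S=\mathcal S^1\left(\sqrt[3]{k/n},\ \frac1{kn^2}\right)$, *and*
- $\Delta=\ln(nk)\ln(n)^2\sqrt[3]{k/n}$.

*(a) Whenever $\Delta$ is below a suitable positive constant,*

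$$S_n(I)\ge\begin{cases}m_n^*-O(\Delta)&\text{if }\xi_{max}\le0,\\ m_n^*\,(1-O(\Delta))&\text{if }\xi_{max}>0.\end{cases}$$

*(b) Fix the arms, let $\omega\le\infty$ be the largest upper endpoint of their supports, and suppose $p_0\le\omega$. As $n\to\infty$,*

$$S_n(I)-m_n^*\to0\ \text{ if }\xi_{max}\le0,\qquad \frac{S_n(I)}{m_n^*}\to1\ \text{ if }\xi_{max}>0 .$$

The condition $p_0\le\omega$ is automatic if $\xi_{max}\ge0$ or $p_0=-\infty$. It is not stated in [11], but it is necessary: if $\omega<p_0$, then every strategy has value $p_0$, while $m_n^*\le\omega$.

*Proof.* Write $\epsilon=\sqrt[3]{k/n}$ and $\delta=1/(kn^2)$. Then $tk/n=O(\Delta)$ and $\epsilon\ln n=O(\Delta)$. Also $\Delta=\Omega(n^{-1/3})$. By taking $\Delta$ small, we may therefore assume that $tk\le n/2$, that $\epsilon\le1$, and that $n$ exceeds any given constant.

Let $H=h_{\xi_{max}}(n)$. By Proposition 3 and monotonicity in $\xi$, we have $H=\Omega(1)$, and both $m_n^i-m_1^i$ and $|m_n^i|$ are $O(H)$ for every arm $i$.

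**Claim 1.** $\mathbb E[m_n^*-m_n^{\hat\imath}]=O(\epsilon H)$.

*Proof of Claim 1.* The difference $m_n^*-m_n^{\hat\imath}$ is at most twice the largest estimation error, so it is $O(\epsilon H)$ when every estimate satisfies (4.1). Otherwise it is $O(H)$, and this happens with probability at most $k\delta=n^{-2}\le\epsilon$. □

**Claim 2.** For every arm $i$, $\;m_n^i-m_{n-tk}^i=O(\Delta\, n^{\xi_{max}})$.

*Proof of Claim 2.* By Proposition 2, the difference equals

$$c_i\int_{n-tk}^n u^{\xi_i-1}\,du\le c_i\,tk\left(\frac n2\right)^{\xi_i-1}=O\left(\frac{tk}{n}\,n^{\xi_i}\right).\qquad\square$$

The exploitation phase uses fresh draws, so $S_n(I)\ge\mathbb E[m_{n-tk}^{\hat\imath}]$. The two claims give

$$m_n^*-S_n(I)\le O\left(\epsilon H+\Delta\, n^{\xi_{max}}\right). \tag{4.3}$$

If $\xi_{max}\le0$, then $H\le\ln n$ and $n^{\xi_{max}}\le1$, so the right side is $O(\Delta)$.

If $\xi_{max}>0$, then $n^{\xi_{max}}=1+\xi_{max}H=O(H)$, so the right side is $O(\Delta H)$. An arm of shape $\xi_{max}$ shows that $m_n^*\ge\Omega(H)-O(1)$. Since $H\ge\ln n$ and $n$ is large, $m_n^*=\Omega(H)$. This proves (a).

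For fixed arms $\Delta\to0$, and $m_n^*\to\infty$ if $\xi_{max}>0$. Part (b) therefore follows from (a) and the next claim.

**Claim 3.** For fixed arms with $p_0\le\omega$, every strategy has value at most $m_n^*+o(1)$.

*Proof of Claim 3.* Let $q_i=\mu_i+\sigma_ih_{\xi_i}$. The derivative of $q_i-q_j$ is $\sigma_ix^{\xi_i-1}-\sigma_jx^{\xi_j-1}$, which changes sign at most once. So $q_i-q_j$ is eventually monotone, and hence eventually nonnegative or eventually nonpositive. As there are finitely many arms, one of them, say arm 1, satisfies $q_1\ge q_i$ for all $i$ on some interval $[x_0,\infty)$. In particular, $\sup q_1=\omega$.

Take independent copies $X_1,X_2,\dots$ of $X$, and generate the $j^{th}$ payoff as $q_i(X_j)$, where $i$ is the arm chosen for that pull. This payoff is at most $q_1(\max\{x_0,X_j\})$. Put

$$V_n=\max_{1\le j\le n}q_1(X_j),\qquad z=\max\{p_0,q_1(x_0)\}\le\omega .$$

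The value of the strategy is then at most

$$\mathbb E[\max\{V_n,z\}]=m_n^1+\mathbb E[(z-V_n)^+].$$

Almost surely $V_n$ increases to $\omega$, so $(z-V_n)^+$ decreases to zero. It is dominated by the integrable variable $(z-V_1)^+$, so its expectation tends to zero. This proves the claim and the theorem. □

We now show that step 1 can be carried out.

### 4.1 Estimating $m_n$

Fix one arm satisfying the bounds of §3, and let $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$.

#### 4.1.1 Estimating $m_1$, $m_2$, and $m_4$

**Lemma 1.** *For $\eta\in(0,1]$, one can compute from $O\left(\ln(\frac1\delta)\frac1{\eta^2}\right)$ draws estimates $\bar m_1,\bar m_2,\bar m_4$ that, with probability at least $1-\delta$, all have error at most $\eta$.*

*Proof.* Let $j\in\{1,2,4\}$. A copy of $M_j$ costs $j$ draws, and $\mathbb E[M_j^2]\le j\,\mathbb E[M_1^2]=O(1)$. By Chebyshev's inequality, an average of $O(1/\eta^2)$ independent copies misses $m_j$ by more than $\eta$ with probability at most $\frac14$.

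Let $\bar m_j$ be the median of $r$ independent such averages, where $r$ is the least odd integer above $8\ln(3/\delta)$. The median misses only if at least half of the averages do. By Hoeffding's inequality [10], this has probability at most $e^{-2r(1/4)^2}\le\delta/3$. Sum over the three values of $j$. □

#### 4.1.2 Extrapolating to $m_n$

Put $a=m_2-m_1$ and $b=m_4-m_2$. Proposition 2 and (2.1) give $a=c\,h_\xi(2)$ and $b=2^\xi a$. Therefore

$$\xi=\log_2\frac ba,\qquad m_n=m_1+a\,\frac{h_\xi(n)}{h_\xi(2)} . \tag{4.4}$$

Define $\bar a$, $\bar b$, $\bar\xi$, and $\bar m_n$ by the same formulas, starting from $\bar a=\bar m_2-\bar m_1$ and $\bar b=\bar m_4-\bar m_2$. If $\bar a$ or $\bar b$ is not positive, set $\bar m_n=0$.

**Theorem 2.** *With $O\left(\ln(\frac1\delta)\frac{\ln(n)^2}{\epsilon^2}\right)$ draws, this estimate satisfies*

$$\mathbb P\big[\,|\bar m_n-m_n|\le\epsilon\,(m_n-m_1)\,\big]\ge1-\delta .$$

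*Proof.* Apply Lemma 1 with $\eta=\kappa\epsilon/\ln n$, where $\kappa>0$ is a small constant, and suppose all three errors are at most $\eta$. The hidden constants in the error bounds below do not depend on $\kappa$.

By Proposition 3, $a$ and $b$ are $\Omega(1)$, and each is estimated to within $2\eta$. So for small $\kappa$, both $\bar a$ and $\bar b$ are positive, and $|\ln(\bar a/a)|$ and $|\ln(\bar b/b)|$ are $O(\eta)$. Hence $|\bar\xi-\xi|=O(\eta)$. By (4.4) and Proposition 1,

$$\left|\ln\frac{\bar m_n-\bar m_1}{m_n-m_1}\right|\le\left|\ln\frac{\bar a}{a}\right|+|\bar\xi-\xi|\,(\ln n+\ln2)=O(\kappa\epsilon).$$

The ratio on the left is thus within $O(\kappa\epsilon)$ of 1. Since $m_n-m_1=\Omega(1)$,

$$|\bar m_n-m_n|\le\eta+O(\kappa\epsilon)(m_n-m_1)=O(\kappa\epsilon)(m_n-m_1). \tag{4.5}$$

Choose $\kappa$ so that the last factor $O(\kappa\epsilon)$ is at most $\epsilon$. □

This implements step 1 with $C=1$ and without the gap assumption. Appendix A shows that, when the gap assumption holds, rounding $\bar\xi$ also gives the original requirement (4.2).

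## 5 Conclusions

For every GEV arm, the gain $m_n-m_1$ is the integral of a positive power function, so it can be extrapolated with small relative error. This accuracy is all that the strategy needs. The additive and multiplicative forms of asymptotic optimality both follow from the single bound (4.3), and the sign of the shape parameter matters only in evaluating that bound.

## Appendix A

We recover Theorem 2 of [11] in its original form. Nothing above depends on this appendix.

**Corollary 1.** *Under the gap assumption, for $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$, an estimate satisfying (4.2) with probability at least $1-\delta$ can be computed from $O\left(\ln(\frac1\delta)\frac{\ln(n)^2}{\epsilon^2}\right)$ draws.*

*Proof.* Proceed as in Theorem 2, but replace $\bar\xi$ by 0 whenever $|\bar\xi|<\xi^*/2$. On the event considered there, and for small $\kappa$, we have $|\bar\xi-\xi|<\xi^*/2$. The replacement therefore occurs exactly when $\xi=0$.

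- If $\xi=0$, then $\bar m_n=\bar m_1+\bar a\log_2n$, and the error is at most $\eta(1+2\log_2n)=O(\kappa\epsilon)$.
- If $\xi<0$, then $m_n-m_1\le c/\xi^*$, so the error is $O(\kappa\epsilon)$ by (4.5).
- If $\xi>0$, then $m_n-m_1\le m_n-\alpha_1$, so the ratio in (4.2) is within $O(\kappa\epsilon)$ of 1 by (4.5).

Choose $\kappa$ so that each of these bounds is at most $\epsilon/3$. Since $1-\epsilon/3>1/(1+\epsilon)$, this gives (4.2). □

These estimates are given by the same formulas as those of [11]. For $\bar\xi=0$ we obtain the linear formula in its Lemma 3. Otherwise (4.4) rearranges to the expression $\bar\alpha_1+\bar\alpha_2\bar\alpha_3^{\log_2n}$ in its Lemmas 6 and 7, with $\bar\alpha_3=\bar b/\bar a$, $\bar\alpha_2=\bar a^2/(\bar b-\bar a)$, and $\bar\alpha_1=\bar m_1-\bar\alpha_2$.
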